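# The Price of Bounded Memory in Probabilistic Multi-Level Checkpointing under Poisson Failures

Claude

*Autonomous unpublished manuscript*

**Abstract**—Jayasekara, Harwood and Karunasekera proposed multi-level checkpointing with one checkpoint interval, where the level of each checkpoint is drawn at random. This rule needs no memory, whereas a repeating pattern of levels needs a counter. We ask what the lack of memory costs, and how much of that cost each bit of memory recovers. We assume Poisson failures, a common interval longer than every checkpoint, and restart times that may depend on the failure level but not on which checkpoint is read. For $L\ge2$ levels and every integer $r\ge1$, we construct a randomized rule with at most $r^{L-1}$ states whose waste is at most $\sqrt{1+1/r}$ times that of the best adaptive choice of levels. This bound holds at all failure rates, with no first-order approximation. We also show that rules with $m$ states cannot guarantee a factor below $\sqrt{1+m^{-1/(L-1)}}$, even when tuned to the platform. With $b$ bits for each level above the first, the worst-case factor is therefore exactly $\sqrt{1+2^{-b}}$.

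**Index Terms**—Fault tolerance, multi-level checkpoint, stream processing, finite-memory scheduling.

## 1 Introduction

Large stream processing systems fail in many ways, from the loss of a thread to the loss of a rack. A checkpoint that survives the most severe failure is expensive, and most failures do not need one. Multi-level checkpointing therefore mixes cheap, fragile checkpoints with costly, durable ones. The system must then decide which level to use at each checkpoint.

The usual answer is a repeating pattern such as $1,1,2,1,1,3$. Di et al. [5] optimize patterns for two levels, and Benoit et al. [6] treat any number of levels to first order in the failure rates. Jayasekara, Harwood and Karunasekera [1] give a different answer. Their system checkpoints every $T$ seconds and chooses level $l$ with probability $p_l$, independently of the past. They optimize $T$ and the probabilities, but do not compare the result with the best schedule.

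These answers are the two ends of a range. A pattern remembers its exact position, and the probabilistic rule remembers nothing. Between them lie randomized rules with a few states. This leads to our question: how close to optimal can the choice of levels be if the rule that makes it has only $m$ states?

### 1.1 Our contribution

Let $U$ be the utilization and call $1-U$ the *waste*. Divide the least waste of a rule with at most $m$ states by the least waste of any adaptive choice of levels, with $T$ optimized separately for each. The *price* $\rho(m,L)$ is the supremum of this ratio over $L$-level platforms. Our model has Poisson failures, a single interval exceeding every checkpoint cost, and restart times that do not depend on the schedule. For all $m\ge1$ and $L\ge2$ we prove

$$
\sqrt{1+\frac1{m^{1/(L-1)}}}\;\le\;\rho(m,L)\;\le\;\sqrt{1+\frac1{\lfloor m^{1/(L-1)}\rfloor}}. \tag{1}
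$$

The bounds meet whenever $m=r^{L-1}$ for an integer $r$, and so for every $m$ when $L=2$. The upper bound also holds at each fixed $T$. Three consequences follow.

- The probabilistic rule of [1] has price exactly $\sqrt2$ for every $L\ge2$.
- For fixed $m$, the price tends to $\sqrt2$ as $L$ grows. No fixed amount of memory improves on the probabilistic rule uniformly over all hierarchies.
- A guarantee of $1+\xi$ needs at least $(2\xi+\xi^2)^{-(L-1)}$ states, and $\lceil(2\xi+\xi^2)^{-1}\rceil^{L-1}$ states suffice.

We also show that deterministic rules with $m$ states have infinite price, for every $m$.

Section 2 defines the model. Sections 3 and 4 derive exact utilizations for two and for $L$ levels. Section 5 proves the upper bound in (1) and Section 6 the lower bound. Section 7 covers token delay in a streaming topology and gives a numerical example. Section 8 discusses related work and Section 9 concludes.

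## 2 Probabilistic Checkpointing with Memory

Failures of level $l\in\{1,\dots,L\}$ form independent Poisson processes with rates $\lambda_l>0$, and $\Lambda=\sum_l\lambda_l$. The checkpoint costs are $0<c_1<\dots<c_L<T$, and $d_k=c_k-c_{k-1}$ for $k\ge2$. A period of length $T$ that ends with a level-$l$ checkpoint contains $T-c_l$ seconds of work. A level-$l$ failure rolls the system back to the latest surviving checkpoint of level $l$ or higher. The initial state counts as a level-$L$ checkpoint.

A failure starts an *outage*, which includes detection, restart and any further failures before operation resumes. The level of an outage is the highest failure level in it. We assume that the (duration, level) pairs of outages are independent and identically distributed, independent of the schedule and of the operating times, with finite mean duration $\bar R$. A *platform* consists of the rates, the costs and this distribution.

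This allows the restart time to depend on the failure level, and allows failures during restarts. It differs from [1] in one respect: there, the restart time depends on the level of the checkpoint that is read. Our results do not cover that dependence.

Each attempt at a period is a *round*. With probability $q=e^{-\Lambda T}$ the round is a *commit*, meaning that its checkpoint completes. Otherwise it ends in an outage. Put

$$
M_k=(e^{\Lambda T}-1)\,\mathbb P[\text{outage level}\ge k],\qquad
\theta=(e^{\Lambda T}-1)\Big(\frac1\Lambda+\bar R\Big).
$$

Then $M_1\ge\dots\ge M_L>0$. A round ends in an outage of level at least $k$ with probability $qM_k$, and its mean duration is $q\theta$.

A *schedule* chooses the level in each round, using the whole past and any randomness. If $Z_n$ is the committed work that survives after $n$ rounds, its utilization is

$$
U=\limsup_{n\to\infty}\frac{\mathbb E Z_n}{nq\theta}.
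$$

The part of $Z_n$ not yet protected by a level-$L$ checkpoint has bounded mean, since $M_L>0$.

An *$m$-state selector* is a schedule with at most $m$ states. In each round it draws a pair (level, next state) from a distribution that depends only on its current state. The next state is saved in the checkpoint and is restored with it on rollback. The distributions may be tuned to the platform and to $T$. The rule of [1] is the case $m=1$.

## 3 2-level Utilization Model

We first derive two identities, in a form that also applies to $L$ levels. Fix $k$, and call an outage of level at least $k$ an *interruption*.

### 3.1 Retrying until success

Consider an attempt at some task, which stops on completion or at the first interruption. Let $\chi$ be the probability that it is interrupted. Each round is a commit with probability $q$ and an interruption with probability $qM_k$. By Wald's identity, the attempt contains $\chi/M_k$ commits on average. If independent attempts are repeated until one succeeds, the mean total number $\tau$ of commits satisfies

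$$
1+M_k\tau=\frac1{1-\chi}. \tag{2}
$$

### 3.2 Including random repetition

Suppose a run of a task is interrupted with probability $\phi$. A *phase* runs the task repeatedly, and stops with probability $s\in(0,1]$ after each completed run. It finishes uninterrupted after exactly $j$ runs with probability $(1-\phi)^j(1-s)^{j-1}s$. Let $\nu$ be the mean number of runs, given no interruption. Summing the geometric series gives

$$
\nu=\frac1{\phi+s(1-\phi)},\qquad \mathbb P[\text{no interruption}]=1-\nu\phi. \tag{3}
$$

Every $\nu\in[1,1/\phi)$ is obtained for some $s$, so we may describe a phase by $\nu$.

For $L=k=2$, let the task be a single commit, so that $\phi=M_2/(1+M_2)$. Run $r$ equal phases in sequence, and give level 2 only to the last checkpoint of the last phase. This is an $r$-state selector. By (2), (3) and the renewal-reward theorem,

$$
U=\frac{M_2\,\big(r\nu(T-c_1)-d_2\big)}{\theta\,\big((1-\nu\phi)^{-r}-1\big)}. \tag{4}
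$$

### 3.3 Comparison to the earlier formula

For $r=1$ we have $s=p_2$, and (4) becomes

$$
U=\frac{(T-c_1-d_2/\nu)\,\big(1-M_2(\nu-1)\big)}{\theta},\qquad \nu=\frac{1+M_2}{p_2+M_2}.
$$

With zero restart cost, this is the expression in [1, Section 3.2], except that $\nu$ replaces $1/p_2$. Rollbacks remove only level-1 checkpoints, so level 2 is more frequent among surviving checkpoints than among drawn ones. The difference is small when $M_2\ll p_2$, but a bound at all failure rates must account for it.

## 4 $L$-level Utilization Model

### 4.1 Nesting the phases

A *plan* of height 1 is one period. A plan of height $k$ is a finite nonempty sequence of phases, where phase $j$ repeats a plan $B_j$ of height $k-1$. A plan of height $L$ is run forever, and the level of each checkpoint is the greatest height of a plan that it completes.

A plan is thus a tree, and it defines a selector whose state is the next leaf to be run. The stopping decisions are drawn at the start of a round and discarded if the round fails. A level-$k$ outage returns the selector to the start of the current plan of height $k$. We say that a plan has *width* at most $r$ if every node has at most $r$ phases. A plan of height $L$ and width at most $r$ uses at most $r^{L-1}$ states.

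Run a plan $B$ of height $k$ in isolation, letting every outage of level at least $k$ return it to its start. Let $\tau(B)$ be the mean number of commits needed to finish. Let $\theta W(B)$ be the mean work retained at the finish, with the last checkpoint charged $c_k$. Since $T>c_L$, we have $W(B)>0$. At height 1, $\tau=1$ and $W=(T-c_1)/\theta$.

Each interrupted attempt at $B$ ends in an outage of level at least $k+1$ with probability $M_{k+1}/M_k$. By (2), $B$ finishes before any such outage with probability

$$
\frac{1-\chi}{1-\chi+\chi M_{k+1}/M_k}=\frac1{1+M_{k+1}\tau(B)}.
$$

This event depends only on the failed attempts, so it is independent of the retained work. Applying this fact to the subplans of a plan $B$ of height $k$, and using (2) and (3), leads to

$$
1+M_k\tau(B)=\prod_j\frac1{1-\nu_j\phi_j},\qquad
W(B)=\sum_j\nu_jW(B_j)-\frac{d_k}\theta, \tag{5}
$$

where $\phi_j=M_k\tau(B_j)/(1+M_k\tau(B_j))$. At height $L$, the renewal-reward theorem gives $U=W(B)/\tau(B)$.

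A *pattern* is a plan in which every phase has $\nu=1$. Its factors in (5) are $1+M_k\tau(B_j)$. Patterns of height $L$ correspond to finite words of levels whose only $L$ is the last letter. Every pattern of height $k$ satisfies

$$
M\,W(B)\le\ln\big(1+M\tau(B)\big)\qquad(0<M\le M_k). \tag{6}
$$

By concavity it suffices to check $M=M_k$. At height 1 we have $M_1T/\theta\le\Lambda T=\ln(1+M_1)$. At greater heights, sum the inequalities for the subpatterns and use (5).

### 4.2 Including adaptive schedules

By (5), $\tau(B)$ is at least the number of leaves of a pattern $B$. By (6), its utilization therefore tends to zero as that number grows. Hence some pattern of height $L$ attains the largest utilization $u$ among patterns. We show that no schedule does better.

End a *cycle* at every level-$L$ commit and every level-$L$ outage. Within a cycle, take as state the word of levels of the surviving checkpoints. Charge $uq\theta$ per round, and at a level-$L$ commit pay the work that it protects.

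Every round ends the cycle with probability at least $qM_L$. The optimal expected reward is therefore finite, grows at most linearly with the length of the word, and satisfies the Bellman equation. Choosing a maximizing level at each word gives a deterministic stationary policy. This policy is optimal, because the remainder after $n$ iterations of the equation is $O(n(1-qM_L)^n)$. This is the usual argument for discounted decision processes [8].

Under such a policy, a commit appends a letter determined by the current word, and an outage truncates the word. The policy thus visits only prefixes of one word. If that word contains no $L$, the reward is negative. Otherwise the policy is a pattern, and its expected reward per cycle is at most zero by the definition of $u$ and the renewal-reward theorem.

It follows that, under any schedule, each cycle has nonpositive expected reward given the past. Summing over the cycles that start in the first $n$ rounds gives $\mathbb EZ_n\le uq\theta n+O(1)$. So the best pattern is optimal among all schedules with interval $T$.

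## 5 Optimization of Utilization with Bounded Memory

Fix an integer $r\ge1$ and put

$$
\kappa=\sqrt{1+1/r},\qquad \beta=1-1/\kappa.
$$

We show that every pattern $B$ can be replaced by a plan $B'$, of the same height and width at most $r$, such that

$$
\tau(B')\le\tau(B)-\Delta,\qquad W(B')\ge W(B)-\Delta
\qquad\text{for some }\Delta\in[0,\beta\tau(B)]. \tag{7}
$$

The new plan may give up some work, but it saves at least as much time.

### 5.1 An inequality for one subpattern

Let $F(z)=r(1-e^{-z/r})$. This function is concave, with $F(0)=0$ and $F(z)\ge1-e^{-z}$ for $z\geq0$. For $y>0$ define

$$
Q(y)=\frac{\ln(1+y)-\beta y}{F\big(\ln(1+y/\kappa)\big)}.
$$

The numerator and denominator vanish at zero, and the denominator is increasing. The ratio of their derivatives is

$$
\frac{1-(\kappa-1)y}{1+y}\,(1+y/\kappa)^{\kappa^2}.
$$

This ratio equals 1 at zero, and its derivative is

$$
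\frac{\kappa(1+y/\kappa)^{\kappa^2-1}}{(1+y)^2}\Big[\Big(2-\kappa-\frac1\kappa\Big)y-(\kappa-1)y^2\Big]\le0.
$$

Since $Q(y)$ is a weighted average of the ratio over $(0,y)$, the function $Q$ is nonincreasing and at most 1. This leads to

$$
\ln(1+w)-\sigma\;\ge\;Q(y)\,F\big(\ln(1+w-\sigma)\big)
\qquad(0<w\le y,\ \ 0\le\sigma\le\beta w). \tag{8}
$$

Indeed, at $\sigma=\beta w$ this says that $Q(w)\ge Q(y)$. The left side minus the right side has derivative $-1+Q(y)(1+w-\sigma)^{-\kappa^2}\le0$ in $\sigma$, which gives the smaller values of $\sigma$.

### 5.2 Reducing a pattern to width $r$

We prove (7) by induction on the height. At height 1, take $B'=B$ and $\Delta=0$.

Let $B$ have height $k$ and subpatterns $B_1,\dots,B_n$, with $B'_j$ and $\Delta_j$ given by induction. Write $M=M_k$ and

$$
y_j=M\tau(B_j),\quad x_j=MW(B_j),\quad x'_j=MW(B'_j),\quad \sigma_j=M\Delta_j,
$$

$$
h_j=\ln(1+y_j),\qquad z_j=\ln(1+y_j-\sigma_j)>0.
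$$

Also put $y=M\tau(B)$, $h=\ln(1+y)=\sum_jh_j$ and $z=\ln(1+y-\beta y)$. By (5), (6) and induction,

$$
x_j\le h_j\le y_j,\qquad \sum_jy_j\le y,\qquad \sigma_j\le\beta y_j,\qquad x'_j\ge\max(0,\,x_j-\sigma_j).
$$

Running $B'_j$ once contributes a factor of at most $e^{z_j}$ to (5). Relabel so that $z_1\ge\dots\ge z_n$.

We must choose at most $r$ phases and a number $\sigma=M\Delta\in[0,\beta y]$. Let $X$ be the sum of $\nu x'$ over the chosen phases. The term $d_k/\theta$ is common to $B$ and $B'$, so (7) is equivalent to

$$
1+M\tau(B')\le1+y-\sigma,\qquad X\ge\sum_jx_j-\sigma. \tag{9}
$$

In the first two cases we use a simple fact. If the factors of a product are lowered but remain at least 1, the product falls by at least the total reduction.

**Case 1: $n\le r$.** Run every $B'_j$ once. Then (9) holds with $\sigma=\sum_j\sigma_j$.

**Case 2: $n>r$ and $z_1+\dots+z_r\ge z$.** Run each of $B'_1,\dots,B'_r$ once, and define $\sigma$ by $1+y-\sigma=e^{z_1+\dots+z_r}$. The case assumption gives $\sigma\le\beta y$. The fact above gives

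$$
\sigma\ge\sum_{j\le r}\sigma_j+\sum_{j>r}y_j.
$$

Since $x_j\le y_j$, this proves (9).

**Case 3: $n>r$ and $z_1+\dots+z_r<z$.** We take $\sigma=\beta y$, keep the long subplans, and replace the short ones by random repetitions of one of them.

Choose $\zeta$ with $\sum_{j\le r}\max(z_j,\zeta)=z$. Then $z_r<\zeta\le z/r$. If $n_0$ is the number of indices with $z_j\ge\zeta$, then $n_0<r$ and

$$
\sum_{j\le n_0}z_j+(r-n_0)\zeta=z. \tag{10}
$$

Put $v_j=1-e^{-z_j}$, and let $i>n_0$ maximize $x'_i/v_i$ among the indices above $n_0$. Run $B'_1,\dots,B'_{n_0}$ once each. Then run $r-n_0$ phases, each repeating $B'_i$ with

$$
\nu=(1-e^{-\zeta})/v_i>1.
$$

The interruption probability $\phi$ of $B'_i$ is at most $v_i$, so $\nu\phi\le1-e^{-\zeta}<1$. These phases are therefore feasible, and each contributes a factor of at most $e^\zeta$ to (5). By (10), the first inequality in (9) holds.

For the second inequality, the choice of $i$ gives

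$$
X\ge\sum_{j\le n_0}x'_j+\gamma\sum_{j>n_0}x'_j,
\qquad
\gamma=\frac{(r-n_0)(1-e^{-\zeta})}{\sum_{j>n_0}v_j}.
$$

If $\gamma\ge1$, then $X\ge\sum_j(x_j-\sigma_j)\ge\sum_jx_j-\beta y$. If $h\le\beta y$, then $\sum_jx_j-\beta y\le0\le X$. We may thus assume that $\gamma<1$ and $Q(y)>0$.

By (8), $x'_j\ge Q(y)F(z_j)-(h_j-x_j)$ for every $j$. Using $F(z_j)\ge v_j$ for $j>n_0$, together with $h_j\ge x_j$ and $\gamma<1$, we obtain

$$
X\ge Q(y)\Big[\sum_{j\le n_0}F(z_j)+(r-n_0)\frac{F(r\zeta)}r\Big]-\sum_j(h_j-x_j).
$$

All arguments of $F$ in the bracket lie in $[0,z]$, where concavity gives $F(w)\ge wF(z)/z$. By (10), the bracket is at least $F(z)$. Finally $Q(y)F(z)=h-\beta y$, so $X\ge\sum_jx_j-\beta y$. This completes the proof of (7).

### 5.3 Comparison to the optimal schedule

Apply (7) to the optimal pattern of Section 4.2, and write $\tau$ and $W$ for its values. Since $W(B')>0$, the new plan has utilization $U'\ge(W-\Delta)/(\tau-\Delta)$. As $\tau-\Delta\ge\tau/\kappa$, we arrive at

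$$
1-U'\le\frac{\tau-W}{\tau-\Delta}\le\sqrt{1+\frac1r}\;(1-u). \tag{11}
$$

The plan uses at most $r^{L-1}$ states, and (11) holds for every platform and every $T>c_L$. Taking $r=\lfloor m^{1/(L-1)}\rfloor$ and optimizing over $T$ proves the upper bound in (1).

## 6 Limits of Bounded Memory

A general selector need not be a tree, and might use the same states to time several levels. We now show that this cannot improve the worst case beyond (1). Fix an integer $R\ge2$ and put

$$
\eta=R^{-1/2},\qquad K=\sqrt{1+m^{-1/(L-1)}}.
$$

### 6.1 Without failure

Consider an $m$-state selector that runs without failures from a stationary distribution $\pi$, and discard the states of probability zero. Let $X_0,X_1$ be consecutive states, and let $\ell$ be the level drawn in that step.

Put $f_k=\mathbb P[\ell\ge k]$. Let $g_k(i)$ be the mean number of draws from state $i$, up to and including the first of level at least $k$. Assume that these means are finite. For positive numbers $a_2,\dots,a_L$ with $a_{k+1}=Ra_k$, we show that

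$$
\sum_{k=2}^L\Big(a_kf_k+\frac{\mathbb E_\pi g_k}{a_k}\Big)\ge(L-1)\big(\sqrt2K-5m\eta\big). \tag{12}
$$

For a fixed $k$, write $g=g_k$ and $\tilde g=g(X_1)\mathbf 1\{\ell<k\}$. Then $\mathbb E[\tilde g\mid X_0]=g(X_0)-1$.

**Gaps are rarely crossed.** Suppose that $g$ takes no value in $(a,a+G)$. By stationarity, $(g(X_1)-a)^+-(g(X_0)-a)^+$ has mean zero. Where $g(X_0)>a$, its conditional mean is at least $-1$, because $(g(X_1)-a)^+\ge\tilde g-a$. Where $g(X_0)\le a$, it is at least $G\,\mathbf 1\{g(X_1)>a\}$. So the gap is crossed upward with probability at most $1/G$. By stationarity, it is crossed downward with the same probability.

Sort the values of $g_k$ and cut at every gap of length at least $\eta a_k$. This divides the states into clusters, on each of which $g_k$ varies by at most $m\eta a_k$. Let $\mathcal P_k$ be the common refinement of the cluster partitions for $k,\dots,L$, and let $\mathcal P_{L+1}$ be trivial. One step changes the cell of $\mathcal P_{k+1}$ with probability at most

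$$
\sum_{j>k}\frac{2m}{\eta a_j}\le\frac{4m\eta}{a_k}.
$$

For $C\in\mathcal P_{k+1}$ define

$$
\mu_C=\mathbb P[X_0\in C,\ \ell\ge k]+\mathbb P[X_0\notin C,\ X_1\in C].
$$

The preceding bound gives

$$
\sum_C\mu_C\le f_k+4m\eta/a_k. \tag{13}
$$

**Short waits have limited probability.** For $a>0$ we have, pointwise,

$$
\begin{aligned}
\mathbf 1_C(X_1)\min(g(X_1),a)\le{}&\mathbf 1_C(X_0)\min(\tilde g,a)\\
&+a\,\mathbf 1\{X_0\in C,\ \ell\ge k\}+a\,\mathbf 1\{X_0\notin C,\ X_1\in C\}.
\end{aligned}
$$

By Jensen's inequality,

$$
\mathbb E[\min(\tilde g,a)\mid X_0]\le\min(g(X_0)-1,a)\le\min(g(X_0),a)-\mathbf 1\{g(X_0)\le a\}.
$$

Taking expectations and using stationarity leads to

$$
\pi\big(C\cap\{g\le a\}\big)\le a\,\mu_C. \tag{14}
$$

In particular, $\mu_C>0$.

**Each level uses its own entropy.** Let $C_1,C_2,\dots$ be the cells of $\mathcal P_k$ inside $C$, in increasing order of $g$, and put $\alpha_i=\pi(C_i)/\pi(C)$. Applying (14) with $a=\max_{C_i}g$ shows that, on $C_i$,

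$$
g\ge\frac{\pi(C)}{\mu_C}(\alpha_1+\dots+\alpha_i)-m\eta a_k.
$$

Now $\sum_i\alpha_i(\alpha_1+\dots+\alpha_i)=\frac12(1+\sum_i\alpha_i^2)$. The inequality of arithmetic and geometric means gives

$$
a_k\mu_C+\frac{\mathbb E_\pi[g\mathbf 1_C]}{a_k}\ge\pi(C)\Big(\sqrt{2\big(1+\textstyle\sum_i\alpha_i^2\big)}-m\eta\Big).
$$

By Jensen's inequality, $\sum_i\alpha_i^2\ge\exp(\sum_i\alpha_i\ln\alpha_i)$. The function $\Psi(x)=\sqrt{2(1+e^{-x})}$ is decreasing and log-convex, hence convex. Summing over $C$ and using (13), we obtain

$$
a_kf_k+\frac{\mathbb E_\pi g_k}{a_k}\ge\Psi(H_k)-5m\eta,
$$

where $H_k$ is the conditional entropy of $\mathcal P_k$ given $\mathcal P_{k+1}$ under $\pi$. The partitions are nested, so $\sum_{k=2}^LH_k\le\ln m$. Convexity then gives

$$
\sum_{k=2}^L\Psi(H_k)\ge(L-1)\,\Psi\Big(\frac{\ln m}{L-1}\Big)=(L-1)\sqrt2K.
$$

This proves (12).

### 6.2 Including failure

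For small $\varepsilon>0$, take the platform with zero restart cost and

$$
c_1=\eta,\quad\lambda_1=\eta\varepsilon^2,\qquad
d_k=R^{k-1},\quad\lambda_k=\varepsilon^2R^{1-k}\quad(2\le k\le L).
$$

Costs increase and rates decrease with the level, as in [1]. We let $\varepsilon\to0$ with $R$ fixed.

First take $T=\sqrt2/\varepsilon$ and the pattern with $R$ phases at every node. Expanding (5), with $\theta=T(1+\Lambda T/2+O(\varepsilon^2))$, gives

$$
\theta\tau=TR^{L-1}\Big(1+\frac T2\sum_{k=1}^L\lambda_kR^{k-1}+O(\varepsilon^2)\Big),
\qquad
\theta W=TR^{L-1}\Big(1-\frac{L-1+\eta}T\Big).
$$

The optimal waste is therefore at most

$$
\sqrt2\,(L-1+\eta)\,\varepsilon+O(\varepsilon^2). \tag{15}
$$

Now take any sequence $\varepsilon\to0$, with any intervals $T$ and $m$-state selectors, along which $(1-U)/\varepsilon$ tends to a finite limit $\omega$. Every schedule satisfies

$$
U\le\frac{T-c_1}{\theta}=\Big(1-\frac\eta T\Big)\frac{\Lambda T}{e^{\Lambda T}-1}.
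$$

The first factor keeps $\varepsilon T$ away from zero. The second forces $\Lambda T/2\le(\omega+o(1))\varepsilon$, and $\Lambda\ge\eta\varepsilon^2$. Passing to a subsequence, we have

$$
\varepsilon T\to t\in(0,2\omega/\eta],\qquad q\to1. \tag{16}
$$

For each $\varepsilon$, choose horizons $n$ along which the limsup defining $U$ is attained and the average state distribution over the first $n$ rounds converges. Call its limit $\pi_\varepsilon$. The state follows the selector's kernel except in a fraction $1-q$ of rounds, so that kernel moves $\pi_\varepsilon$ by at most $1-q$ in total variation. Along a further subsequence, the kernels and the distributions $\pi_\varepsilon$ converge to a selector with a stationary distribution $\pi$.

Let $f_k^\varepsilon$ be the probability that a draw from $\pi_\varepsilon$ has level at least $k$. Let $S^\varepsilon_{k,j}$ be the probability that $j$ successive failure-free draws, starting from $\pi_\varepsilon$, all have level below $k$.

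The work of round $i$ is lost if rounds $i,\dots,i+j-1$ are commits of level below $k$ and round $i+j$ ends in an outage of level exactly $k$. For fixed $i$, these events are disjoint over $(j,k)$. Their long-run frequencies are $q^jS^\varepsilon_{k,j}\cdot q\theta\lambda_k$, and each such round contains at least $T-c_L$ seconds of work. Since $\theta\ge T$, for every fixed $J$ we get

$$
1-U\ge\sum_{k=2}^L\Big(\frac{d_kf^\varepsilon_k}T+(T-c_L)\lambda_k\sum_{j=1}^Jq^jS^\varepsilon_{k,j}\Big).
$$

Divide by $\varepsilon$, let $\varepsilon\to0$, and then let $J\to\infty$. The limiting selector has $\sum_{j\ge1}S_{k,j}=\mathbb E_\pi g_k-1$. With $a_k=R^{k-1}/t$, this leads to

$$
\omega\ge\sum_{k=2}^L\Big(a_kf_k+\frac{\mathbb E_\pi g_k-1}{a_k}\Big). \tag{17}
$$

In particular, every $g_k$ is finite on the support of $\pi$, so (12) applies. If $\omega\le2L$, then (16) gives $1/a_k\le t/R\le4L\eta$, and hence

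$$
\omega\ge(L-1)\big(\sqrt2K-(5m+4L)\eta\big).
$$

If $\omega>2L$, the same bound holds because $\sqrt2K\le2$. Comparing with (15), we conclude that

$$
\rho(m,L)\ge\frac{(L-1)\big(\sqrt2K-(5m+4L)\eta\big)}{\sqrt2\,(L-1+\eta)}.
$$

Letting $R\to\infty$ gives $\rho(m,L)\ge K$, which completes the proof of (1).

The argument never uses the state taken after an outage. The lower bound therefore also holds for selectors that reset their state at outages in any way, even using the whole history.

### 6.3 Comparison to deterministic selectors

Suppose that the selectors in Section 6.2 are deterministic. Then so is their limit, and $\pi$ is supported on cycles of length at most $m$. Each such cycle contains a level-$L$ checkpoint, because $g_L$ is finite. Thus $f_L\ge1/m$, and (16) and (17) give

$$
\omega\ge\frac{R}{tm}\ge\frac{\sqrt R}{2m\omega}.
$$

So $\omega\ge R^{1/4}/\sqrt{2m}$, while the coefficient in (15) stays bounded as $R$ grows. Deterministic $m$-state selectors therefore have infinite price.

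## 7 $L$-level Checkpointing for Stream Processing

### 7.1 Including the token delay

In the streaming model of [1], a checkpoint is complete only after its token has crossed the topology. This takes time $D=(n-1)\delta$, where $n$ is the number of operators on the critical path and $\delta$ is the delay per hop. If no failure intervenes, the $j$th checkpoint after a restart completes at time $D+jT$.

Extend each outage until the system has restarted and then run for $D$ seconds without failure. Several rollbacks with no commit between them act as one rollback of the highest level involved. The extended outages satisfy the assumptions of Section 2, and after each one, commits occur every $T$ seconds until the next failure.

A level may now have to be chosen before earlier tokens have completed. The selector can assume that they will complete, since any failure discards all tokens in flight. The guarantee (11) therefore holds for every token delay.

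### 7.2 Numerical comparison

Table 1 evaluates the exact price.

**Table 1.** Worst-case waste factor with $b$ bits for each level above the first.

| $b$ | 0 | 1 | 2 | 3 | 4 | 6 |
|---|---|---|---|---|---|---|
| $\rho$ | 1.414 | 1.225 | 1.118 | 1.061 | 1.031 | 1.008 |

On a given platform the loss can be much smaller, because the waste due to the first level is common to all selectors with the same $T$. Table 2 evaluates (4) for the rates and checkpoint costs in the first row of [1, Table 1], with zero restart cost. These are values of the formula, not measurements.

**Table 2.** Utilization for $\lambda_1=50$ and $\lambda_2=0.5$ per day, with $c_1=20$, $c_2=50$ and $T=268$ seconds.

| States $r$ | 1 | 2 | 4 | 12 (best pattern) |
|---|---|---|---|---|
| $\nu$ | 8.5 | 5 | 2.75 | 1 |
| $U$ | 0.832 | 0.835 | 0.837 | 0.838 |

## 8 Related Work

Young [2] and Daly [3] studied the choice of interval for a single level. Moody et al. [4] evaluate multi-level patterns with a Markov model. Di et al. [5] show that periodic patterns are optimal in a two-level model, and Section 4.2 is the corresponding statement for ours. Benoit et al. [6] optimize patterns with any number of levels to first order. Jayasekara et al. [1] introduced the probabilistic rule and the streaming model used here. To our knowledge, the effect of the selector's memory on the optimal waste has not been studied.

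Memoryless rules have been compared with optimal schedules in other settings. Cohen et al. [9] prove a tight factor of 2 for the delay in detecting network failures, and Kadota et al. [10] obtain a similar guarantee for age of information. Their factor reflects the doubling of the mean wait when regular gaps become geometric. Balancing that wait against a checkpoint cost suggests $\sqrt2$ to first order, but those models have no rollback. Klaška et al. [11] use randomized finite-memory schedules for periodic maintenance, optimize them numerically, and observe that randomization can substitute for memory.

The closest precedent for our lower bound is the theorem of Aldous and Shepp [7], that an absorption time of a continuous-time chain with $r$ transient states has squared coefficient of variation at least $1/r$. Equality is attained by $r$ equal phases in series, and O'Cinneide [12] strengthened the theorem to a majorization. The serial phases of Section 3 and the use of expected hitting times in Section 6 come from this line of work. Inequality (12) adds the joint treatment of several time scales on one state space.

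Baumann and Linnhoff-Popien [13] also study several time scales in one Markov chain. They define rhythms by eigenvalues, and find that the state costs of widely separated rhythms add. Our costs multiply, because each level must be timed well from typical states of the chain. Finally, keeping large items while pooling small ones, as in Case 3 of Section 5.2, is an idea familiar from threshold sampling [14].

## 9 Conclusion

We determined the price of choosing checkpoint levels with $r^{L-1}$ states, for Poisson failures, a single interval and restart times independent of the schedule. It is exactly $\sqrt{1+1/r}$. In particular, a well-tuned probabilistic rule never wastes more than $\sqrt2$ times the optimum, whatever the failure rates and the number of levels. For $L\ge3$ and other state counts, (1) gives upper and lower bounds but not the exact price. That case remains open, as does the model in which the restart time depends on the checkpoint being read.
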